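# Linear convergence of evolution strategies on the sphere: a proof without ergodic theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienvenüe and François showed that the self-adaptive $(1,\lambda)$-evolution strategy converges or diverges linearly on the sphere when its normalized chain is Harris-recurrent with a stationary distribution. Their argument rests on the law of large numbers for Harris chains. This note gives a short self-contained proof that uses only the Markov property and monotone convergence. It holds in every dimension, from every initial state, and for arbitrary symmetric mutations. The theorems on adaptive strategies follow as the case of a chain with one state.

*Keywords:* Evolution strategies; Global convergence; Harris recurrence

## 1. Introduction

The early theory of evolution strategies (ES) measured the progress expected from a single generation [4,13]. Bienvenüe and François [5] turned to entire trajectories on the sphere function

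$$f(x)=\|x\|^2,\qquad x\in\mathbb R^d,\ d\geqslant 1.$$

They observed that the distance to the optimum, divided by the step length, is a Markov chain. Their main result [5, Theorem 4.1] derives an exact linear rate from the Harris-recurrence of this chain. Auger [2] later gave sufficient conditions for its stability, and the method has been extended to other algorithms and to scaling-invariant functions [3,14].

In these works, the passage from recurrence to a rate is a citation of the law of large numbers for Harris chains. That result contains the difficulty, and it has two standard proofs [12, Chapter 17]. The first combines Birkhoff's theorem, ergodicity of the stationary chain, and the constancy of bounded harmonic functions, which comes from martingale convergence (see also [7, Chapter 5]). The second constructs small sets, splits the chain, and applies Kolmogorov's strong law to the excursions. The streamlined treatments of Asmussen and Glynn [1] and Forré [9] still quote Birkhoff's theorem, and impose further conditions on the kernel.

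For independent variables, shorter arguments are available. Curien [6] deduces the strong law from the fact that a walk with negative drift is bounded above. Fitzsimmons [8] proves this fact with Garsia's recursion [10]. The recursion gives boundedness only with positive probability, so he concludes with Kolmogorov's zero–one law or an assumption of ergodicity.

The purpose of this note is to show that, for a recurrent chain, positive probability is already enough. If the walk exceeds a given bound, it does so at a finite time. The chain then returns to a favorable state and tries again, and it cannot fail forever. This gives the theorem from every initial state, with no ergodic theorem, martingale theorem, zero–one law or splitting. The proof occupies Sections 2 and 3. Section 4 examines the meaning of the rate, and Section 5 recovers the results of [5] on adaptive strategies.

## 2. The self-adaptive strategy and its normalized chain

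Start from $X_0\neq 0$ and $\sigma_0>0$. Each generation draws two independent i.i.d. samples, independently of the past. The vectors $\xi^1,\dots,\xi^\lambda\in\mathbb R^d$ have a distribution invariant under orthogonal maps, and the factors $\eta^1,\dots,\eta^\lambda$ are positive. Let $\star$ be the first label $\ell$ that minimizes $\|X_n+\sigma_n\eta^\ell\xi^\ell\|$. The update is

$$X_{n+1}=X_n+\sigma_n\eta^\star\xi^\star,\qquad \sigma_{n+1}=\sigma_n\eta^\star. \tag{1}$$

We write

$$r_n=\|X_n\|,\qquad Z_n=r_n/\sigma_n .$$

When $d\geqslant2$, or when $\xi$ has a density, the distribution of $\eta\xi$ has no atom away from the origin, so that $r_n>0$ almost surely. We take $r_n>0$ for now, and treat the remaining one-dimensional case at the end of Section 4.

For one generation started from $ze_1=(z,0,\dots,0)$ with unit step length, put

$$r^1_z=\min_{1\leqslant \ell\leqslant\lambda}\|ze_1+\eta^\ell\xi^\ell\|,$$

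and let $\eta^\star_z$ be the selected factor.

We say that a real sequence $(Y_n)_{n\geqslant1}$ is *driven by* $(Z_n)$ if the conditional distribution of $(Z_{n+1},Y_{n+1})$ given the past depends only on $Z_n$, through a kernel that does not vary with $n$. In particular, $(Z_n)$ is then a Markov chain. The rescaling below is that of [5].

**Lemma 2.1.** *Given the past, the pair $(r_{n+1}/\sigma_n,\ \sigma_{n+1}/\sigma_n)$ is distributed as $(r^1_z,\eta^\star_z)$ with $z=Z_n$. Hence both $\ln(r_n/r_{n-1})$ and $\ln(\sigma_n/\sigma_{n-1})$ are driven by $(Z_n)$.*

**Proof.** Condition on the past, and choose an orthogonal map $Q$ with $QX_n=r_ne_1$. For every $\ell$,

$$\|X_n+\sigma_n\eta^\ell\xi^\ell\|=\sigma_n\|Z_ne_1+\eta^\ell Q\xi^\ell\|.$$

The sample $(\eta^\ell,Q\xi^\ell)_\ell$ has the distribution of $(\eta^\ell,\xi^\ell)_\ell$, which proves the first claim. The second follows because $Z_{n+1}$ and $r_{n+1}/r_n$ correspond to $r^1_z/\eta^\star_z$ and $r^1_z/z$. □

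We keep the definition of recurrence used in [5]. The chain is *Harris-recurrent* if there is a nonzero measure $\psi$ such that every measurable set $A$ with $\psi(A)>0$ satisfies

$$\mathrm P_z(Z_n\in A\text{ for some }n)>0\quad\text{for all }z, \tag{2}$$

$$\mathrm P_z(Z_n\in A\text{ infinitely often})=1\quad\text{for all }z\in A. \tag{3}$$

As in [5, Eq. (22)], $\mu$ denotes a stationary probability distribution of $(Z_n)$. The subscripts in $\mathrm P_z$ and $\mathrm P_\mu$ indicate the initial condition.

## 3. Global convergence

The following lemma does all the work. Its three steps bring in stationarity, irreducibility and recurrence in turn.

**Lemma 3.1.** *Let $(Y_n)$ be driven by a Harris-recurrent chain $(Z_n)$ with stationary distribution $\mu$, and suppose that $E_\mu[Y_1]\in[-\infty,0)$. Put $S_0=0$ and $S_n=Y_1+\dots+Y_n$. Then $M=\sup_n S_n$ is almost surely finite, from every initial state.*

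**Proof.** Let $M_n=\max(S_0,\dots,S_n)$ and $u(z)=\mathrm P_z(M=\infty)$. Deleting the first few $Y_k$'s does not affect the event $\{M=\infty\}$. For any stopping time $T$, the Markov property therefore gives

$$\mathrm P_z(M=\infty,\ T<\infty)=E_z[u(Z_T);\ T<\infty]. \tag{4}$$

*Step 1: $\int u\,\mathrm d\mu<1$.* Let $M_n'=\max(S_1,\dots,S_{n+1})-S_1$. Under $\mathrm P_\mu$, this variable has the distribution of $M_n$, which is integrable because $0\leqslant M_n\leqslant Y_1^++\dots+Y_n^+$. Since $M_n\leqslant M_{n+1}=\max(0,Y_1+M_n')$, we have

$$0=E_\mu[M_n-M_n']\leqslant E_\mu[\max(-M_n',Y_1)].$$

The last integrand is at most $Y_1^+$. If $M=\infty$ held $\mathrm P_\mu$-almost surely, this integrand would decrease to $Y_1$. Monotone convergence would then give $E_\mu[Y_1]\geqslant0$, a contradiction.

*Step 2: $u<1$ everywhere.* Suppose that $N=\{u=1\}$ is not empty. By Eq. (4) with $T=1$, the chain never leaves $N$. Condition (2) then forces $\psi(N^c)=0$. Hence $\psi(N)>0$, and $N$ can be reached from every state. On the other hand, the events $\{Z_n\in N\}$ increase almost surely and all have the same $\mathrm P_\mu$-probability, so

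$$\mathrm P_\mu(Z_0\notin N,\ Z_n\in N\text{ for some }n)=0.$$

It follows that $\mu(N^c)=0$, contrary to Step 1.

*Step 3: $u=0$ everywhere.* By Step 2, the sets

$$A_m=\{z:\ \mathrm P_z(M>m)\leqslant 1-1/m\},\qquad m\geqslant1,$$

increase to the whole state space. Take any $m$ large enough that $\psi(A_m)>0$, and put

$$p=\sup_{A_m}u,\qquad T=\inf\{n:\ M_n>m,\ Z_n\in A_m\}.$$

Let $z\in A_m$. By (3), the events $\{T<\infty\}$ and $\{M>m\}$ coincide $\mathrm P_z$-almost surely. Eq. (4) yields

$$u(z)=E_z[u(Z_T);\ T<\infty]\leqslant(1-1/m)\,p.$$

Thus $p\leqslant(1-1/m)p$, and $p=0$. Letting $m\to\infty$ completes the proof. □

We can now prove Theorem 4.1 of [5]. Its rate is the double integral

$$\kappa=\int_0^\infty E[\ln(r^1_z/z)]\,\mathrm d\mu(z). \tag{5}$$

We read it as a Lebesgue integral with values in $[-\infty,+\infty]$. The statement presupposes that this integral is defined, which is automatic when $d\geqslant2$ (Section 4).

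**Theorem 3.1.** *Let $(X_n)$ be given by Eq. (1). Suppose that $(Z_n)$ is Harris-recurrent with stationary distribution $\mu$, and let $\kappa$ be given by Eq. (5). Then, from every initial state,*

$$\frac1n\ln r_n\to\kappa\quad\text{almost surely}.$$

**Proof.** By Lemma 2.1, the sequence $Y_n=\ln(r_n/r_{n-1})$ is driven by $(Z_n)$, and $E_\mu[Y_1]=\kappa$. For each rational $a>\kappa$, Lemma 3.1 applied to $Y_n-a$ shows that $\ln r_n-an$ is almost surely bounded above. Hence $\limsup n^{-1}\ln r_n\leqslant\kappa$. Applying the lemma to $a-Y_n$, for each rational $a<\kappa$, gives $\liminf n^{-1}\ln r_n\geqslant\kappa$. □

**Comments.** The ingredients are classical. The reduction to boundedness is the one used in [6,8]. Step 1 is Garsia's recursion [10], used as in [8] and in the proof of Birkhoff's theorem in [11]; Fitzsimmons also points to related arguments of Neveu and Delyon. Step 2 is the familiar fact that absorbing sets of an irreducible chain are full [12, Chapter 4]. Step 3 is an argument by geometric trials. The contribution of this note is to join these steps directly, so that neither the ergodicity of the stationary chain nor a limit under $\mathrm P_\mu$ has to be established first.

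## 4. Remarks on the rate of convergence

The existence of the integral (5) is not discussed in [5]. It follows from the geometry of the sphere, with no moment condition. We write $\ln^-t=\max(-\ln t,0)$.

**Theorem 4.1.** *Suppose that $d\geqslant2$, or that $d=1$ and $\xi$ has a density with $|x|\,p_\xi(x)\leqslant C$. Then $\kappa$ is defined and $\kappa>-\infty$.*

**Proof.** We have

$$\ln^-(r_z^1/z)\leqslant\sum_{\ell=1}^\lambda\ln^-\|e_1+(\eta^\ell/z)\xi^\ell\|.$$

After conditioning on the $\eta^\ell$'s, it suffices to bound $E[\ln^-\|e_1+s\xi\|]$ uniformly in $s>0$.

Let $d\geqslant2$. The event $\xi=0$ contributes nothing. Given $\xi\neq0$, the angle $\theta$ between $\xi$ and $e_1$ has a density proportional to $\sin^{d-2}\theta$ on $(0,\pi)$. Moreover $\|e_1+s\xi\|\geqslant\sin\theta$, and $\ln\sin\theta$ is integrable.

Let $d=1$. Integrating $C/|x|$ shows that $\mathrm P(|1+s\xi|<t)\leqslant C\ln\frac{1+t}{1-t}$ for $0<t<1$. Therefore

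$$E[\ln^-|1+s\xi|]\leqslant C\int_0^1\ln\frac{1+t}{1-t}\,\frac{\mathrm dt}{t}<\infty.\qquad\square$$

The rate can also be read from the step length. Identities of this kind appear in [3,14]. The version below needs no integrability of $\ln z$ under $\mu$.

**Theorem 4.2.** *In the setting of Theorem 3.1, suppose that $E|\ln\eta|<\infty$. Then $\kappa$ is finite, and*

$$\kappa=\int_0^\infty E[\ln\eta_z^\star]\,\mathrm d\mu(z).$$

**Proof.** Call the right-hand side $\kappa'$. It is finite because $|\ln\eta^\star_z|\leqslant\sum_\ell|\ln\eta^\ell|$. The proof of Theorem 3.1, with $Y_n=\ln(\sigma_n/\sigma_{n-1})$, gives $n^{-1}\ln\sigma_n\to\kappa'$. Hence $n^{-1}\ln Z_n\to\kappa-\kappa'$ almost surely. Under $\mathrm P_\mu$, the distribution of $\ln Z_n$ does not depend on $n$, so $n^{-1}\ln Z_n\to0$ in probability. Thus $\kappa=\kappa'$. □

It remains to consider the case set aside in Section 2. When $d=1$ and the mutations have atoms, $X_n$ may hit the optimum exactly, and $0$ is a state of the chain. Eq. (5) has a meaning only if $\mu(\{0\})=0$. Under this condition Theorem 3.1 still holds.

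To see this, let $N$ be the set of states from which $0$ is almost surely visited infinitely often. The chain never leaves $N$. If $N$ were not empty, the argument of Step 2 would give $\mu(N)=1$, whereas $\mathrm P_\mu(Z_n=0)=0$ for all $n$. Hence $0\notin N$, so the probability of returning to $0$ is less than one. The number of visits to $0$ is therefore almost surely finite from every state.

Now set $Y_n=0$ when $r_nr_{n-1}=0$, and $Y_n=\ln(r_n/r_{n-1})$ otherwise. This sequence is driven by $(Z_n)$ and has stationary mean $\kappa$. Since $\ln r_n-S_n$ is eventually constant, the proof of Theorem 3.1 applies.

## 5. The adaptive strategy

The adaptive $(1,\lambda)$-ES selects the best of the points $X_n+\sigma^*r_n\xi^\ell$, where $\sigma^*>0$ is fixed. As in [5, Section 2], let $\xi$ have a density $p_\xi$. Denote by $\hat Y$ the step selected from $e_1$, and put

$$R=\|e_1+\hat Y\|,\qquad G(t)=\mathrm P(\|e_1+\sigma^*\xi\|>t).$$

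Since $\mathrm P(R>t)=G(t)^\lambda$, the density of $R$ is $f_R=-\lambda G^{\lambda-1}G'$.

**Theorem 5.1.** *If $\hat Y$ has a finite mean, the adaptive strategy satisfies*

$$\frac1n\ln r_n\to E[\ln R]=\int_0^\infty \ln t\,f_R(t)\,\mathrm dt\quad\text{almost surely}.$$

**Proof.** The expectation is defined because $\ln R\leqslant\|\hat Y\|$. With $Q$ as in Lemma 2.1,

$$r_{n+1}/r_n=\min_\ell\|e_1+\sigma^*Q\xi^\ell\|,$$

which has the distribution of $R$ given the past. Thus $\ln(r_n/r_{n-1})$ is driven by the one-state chain $Z_n=1/\sigma^*$. This chain is stationary and Harris-recurrent, and the proof of Theorem 3.1 applies. □

**Comments.** This is Theorem 2.2 of [5], where $G$ is expanded by conditioning on $\|\xi\|$ (the minus sign in $f_R$ is missing from Eq. (9) there). When $d=1$, the step $y$ is selected if one offspring makes it and the others do worse. Hence $\hat Y$ has density

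$$g(y)=\frac{\lambda}{\sigma^*}\,p_\xi\!\left(\frac{y}{\sigma^*}\right)G(|1+y|)^{\lambda-1},$$

and the limit equals $\int\ln|1+y|\,g(y)\,\mathrm dy$. This is Theorem 2.1 of [5].

## 6. Discussion

The linear rates of both the adaptive and the self-adaptive strategy follow from one rotation and one elementary lemma. The simplification comes from proving that $r_ne^{-an}$ is bounded for $a>\kappa$, and bounded away from zero for $a<\kappa$. The failure of a given bound is observed at a stopping time, so the definition of Harris-recurrence applies to it directly. The increments need not be functions of $Z_n$ alone, so the recurrence of an enlarged chain never has to be checked either.

Lemma 3.1 makes no use of the sphere or of the nature of the state space. It can therefore serve for the normalized chains on scaling-invariant functions studied in [3,14].

As in [5], Theorem 3.1 is conditional on the stability of $(Z_n)$. Verifying this hypothesis for given mutation distributions, and finding the sign of $\kappa$, are separate problems. Drift methods for the first of them are developed in [2,14].

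## References

[1] S. Asmussen, P.W. Glynn, A new proof of convergence of MCMC via the ergodic theorem, Statist. Probab. Lett. 81 (2011) 1482–1485.

[2] A. Auger, Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains, Theoret. Comput. Sci. 334 (2005) 35–69.

[3] A. Auger, N. Hansen, Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains, SIAM J. Optim. 26 (2016) 1589–1624.

[4] H.-G. Beyer, The Theory of Evolution Strategies, Springer, Heidelberg, 2001.

[5] A. Bienvenüe, O. François, Global convergence for evolution strategies in spherical problems: some simple proofs and difficulties, Theoret. Comput. Sci. 306 (2003) 269–289.

[6] N. Curien, Yet another proof of the strong law of large numbers, arXiv:2109.04315, 2021.

[7] R. Douc, E. Moulines, P. Priouret, P. Soulier, Markov Chains, Springer, Cham, 2018.

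[8] P.J. Fitzsimmons, On a proof of the strong law of large numbers, arXiv:2111.05766, 2021.

[9] P. Forré, A direct route to Markov chain convergence via asymptotic equivalence with the target, arXiv:2608.03353, 2026.

[10] A.M. Garsia, A simple proof of E. Hopf's maximal ergodic theorem, J. Math. Mech. 14 (1965) 381–382.

[11] A. Katok, B. Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, Cambridge, 1995.

[12] S.P. Meyn, R.L. Tweedie, Markov Chains and Stochastic Stability, Springer, London, 1993.

[13] H.-P. Schwefel, Evolution and Optimum Seeking, Wiley, New York, 1995.

[14] C. Touré, A. Auger, N. Hansen, Global linear convergence of evolution strategies with recombination on scaling-invariant functions, arXiv:2107.08847, 2021.
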